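# The Optimal Learning Rate Can Jump Twice with Width under μP: An Exact Solution for SGD on Orthonormal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate transfer under the Maximal Update Parametrization (μP) relies on the best rate changing little with width. Recent experiments show that it can jump between two dips of the test risk, and suggest that it later jumps back. We prove both jumps for a nonlinear network.

Our network has two layers, a smooth odd activation such as tanh, and the standard μP initialization. Both layers are trained by single-sample SGD on $n$ orthonormal inputs in dimension $d\asymp n$, labelled by a random linear teacher. For widths of order $\sqrt n$ and rates up to $K/\sqrt n$, with $K$ any constant, we compute the limiting test risk at every stopping time.

Suppose that $d/n$ and $K$ are large constants, the label noise lies in an explicit interval, and the budget is $T\gg n\log n$. As width grows, the tuned rate then passes from early stopping to high-rate interpolation and back. Each jump changes it by a factor of order at least $T/(n\log n)$, and transfer across either jump costs a constant in risk. With clean labels the first jump still occurs.

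## 1 Introduction

Under μP, a learning rate is tuned on a narrow network and reused on a wide one (Yang & Hu, 2021; Yang et al., 2021). Anonymous (2027) found an obstacle. At a fixed budget, the test risk can have an early-stopping minimum at a low rate (*Dip 1*), an interpolating plateau, and a second minimum at a high rate (*Dip 2*). In their experiments the optimum moves from Dip 1 to Dip 2 as width grows. They attribute this to initialization variance, fit its width dependence, and extrapolate a second reversal. The size of that variance and the behavior at larger widths are left open.

A proof has to compare all rates of a sweep at finite width, including rates at which the gradient-flow solution is unstable. We carry this out for two-layer networks with smooth odd activations, trained by single-sample SGD on orthonormal inputs, at widths $m\asymp\sqrt n$ and rates $\eta\le K/\sqrt n$. In this setting we make three **contributions**:

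- **The risk surface.** A three-dimensional ODE gives the limiting risk as a function of rate, width and budget. With high probability, SGD converges to an interpolant at any given rate in the range (Section 3).
- **The initialization term.** We derive its width law on the plateau. Every rate of order $n^{-1/2}$ lowers it, and it is at most a constant over $\eta m$ (Section 4).
- **Two reversals.** For a linear teacher, large $d/n$ and $K$, moderate noise and a long budget, the high rate wins only inside a window of widths. A rate tuned inside the window can have an arbitrarily large multiple of the optimal excess risk at a larger width (Section 5).

### 1.1 Related work

Hayou (2026) proves that the optimal rate of a linear μP network converges as width grows. Ghosh et al. (2025), Sakai & Imaizumi (2026) and Wen et al. (2026) study how fast transfer becomes accurate. Abrupt shifts of the optimum are reported by Ghosh et al. (2025), Kalra & Barkeshli (2026) and Anonymous (2027). We know of no earlier proof of a jump between the two dips for a fully trained nonlinear network.

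Several ingredients have precedents.

- ODE limits for SGD go back to Saad & Solla (1995); see Ben Arous et al. (2022). Here each sample is revisited and the width diverges.
- Boursier et al. (2022) analyze gradient flow on orthogonal inputs. Montanari & Urbani (2026) connect overfitting to growth of the readout. Bordelon & Pehlevan (2023) compute finite-width fluctuations under μP.
- Stability restricts the endpoints of SGD (Wu et al., 2018; Wu & Su, 2023). Gradient noise changes the balance between layers (Pesme et al., 2021; Ziyin et al., 2024). Large steps erase the initialization in weight-normalized regression (Wu et al., 2020).
- Our convergence argument for the ODE adapts the perceptron argument of Novikoff (1962).

Explaining the jump by a competition between bias and initialization variance is the idea of Anonymous (2027).

## 2 Setup and the Phenomenon

### 2.1 Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are orthonormal, with $d>n$. Fix $\sigma\in[0,1)$ and put $s=1-\sigma^2$. The teacher is $f_*(x)=\beta\cdot x$ with $\beta\sim\mathcal N(0,sI_d)$. The label $y_i$ is $f_*(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The risk is

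$$\mathcal R(f)=\mathbb E_{x\sim\mathcal N(0,I_d/d)}\big(f(x)-f_*(x)\big)^2 .$$

The posterior mean has expected risk $\mathcal R_B=s-s^2n/d$. We call $\mathcal R-\mathcal R_B$ the *excess risk*.

The network is

$$f(x)=\frac1m\sum_{j=1}^m a_j\,\phi(w_j\cdot x),\qquad a_j\sim\mathcal N(0,1),\quad w_j\sim\mathcal N(0,I_d),$$

with independent initial weights. At step $t$, SGD draws $i=i_t$ uniformly with replacement, computes $r_i=f(x_i)-y_i$, and updates simultaneously

$$a_j\leftarrow a_j-\eta r_i\phi(w_j\cdot x_i),\qquad w_j\leftarrow w_j-\eta r_ia_j\phi'(w_j\cdot x_i)\,x_i .\tag{1}$$

This is μP with constant base rate $\eta$. We write $f_T$ for the network after $T$ steps.

The activation is odd and $C^2$, with $\phi'$ and $\phi''$ bounded. For $Z\sim\mathcal N(0,1)$ set

$$v=\mathbb E\phi(Z)^2,\qquad k=\mathbb E\phi'(Z)^2,\qquad b=\mathbb E\phi'(Z),\qquad \vartheta=b^2/k\le1 .$$

We assume $b\ne0$. Examples are tanh, erf and the identity.

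We let $n\to\infty$ and use the variables

$$\psi=d/n,\qquad c=v\sqrt n/m,\qquad \kappa=\eta\sqrt n .$$

**Standing assumptions.** The ratio $\psi$ stays bounded, $c$ stays in a compact subset of $(0,\infty)$, and $0<\kappa\le K$ for an arbitrary constant $K$. Every such network has order $n^{3/2}$ parameters, far more than it has samples.

### 2.2 Two branches in the learning rate

When $T\gg n\log n$, a sweep has two branches. On the **low branch**, $\kappa\to0$ and the rate only decides how far along gradient flow training stops. This branch ends in the **plateau**. On the **high branch**, $\kappa$ is of order one and the rate decides which interpolant is reached.

Question 1: What does SGD converge to? (Section 3)

Question 2: Why is the high branch better than the plateau? (Section 4)

Question 3: Which branch wins at which width? (Section 5)

## 3 What does SGD converge to?

Consider the system

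$$A'=Q-NA,\qquad Q'=kA(1-AQ),\qquad N'=2kAA'+\kappa k^2A^2L,\tag{2}$$

where $L=NA^2-2AQ+1$. Here $A$ is the scaled size of the readout. The variables $Q$ and $N$ are the label correlation and the second moment of the hidden features along the readout direction. The training error is $L$.

Let $\Lambda>0$ solve $\Lambda^2+c\Lambda=k$. We use the solution that leaves the equilibrium $(0,0,c)$ with $\Lambda A+Q\sim e^{\Lambda\tau}$ as $\tau\to-\infty$. Put $\Theta(\tau)=\exp(-k\int_{-\infty}^\tau A^2)$.

**Proposition 3.1 (The limit system).** *For all $\kappa,c\ge0$ this solution exists for all time.*

*(a) It converges to $(A_\infty,A_\infty^{-1},A_\infty^{-2})$, where $A_\infty>0$ and*

$$\kappa kA_\infty^2<2 .\tag{3}$$

*(b) We have $A_\infty^2(kA_\infty^2+c)\le1$, with equality exactly when $\kappa=0$.*

*(c) Convergence is exponential, uniformly on compact sets of $(\kappa,c)$. The functions $A,Q,N,\Theta$ are jointly continuous in $(\tau,\kappa,c)\in[-\infty,\infty]\times[0,\infty)^2$.*

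Define

$$\mathcal E(\tau,\kappa)=s^2-2s\vartheta AQ+A^2\Big[\psi c-2\vartheta c\,\frac{b^2}{v}(1-\Theta)+\vartheta^2(N+c-2c\Theta)\Big]\tag{4}$$

and the escape time

$$\tau_n=\frac{\log n}{4\Lambda}-\frac1{2\Lambda}\log\big(\Lambda^2+v+v\kappa\Lambda/2\big).$$

**Theorem 3.2 (The risk surface).** *In the setting of Section 2.1, SGD converges to an interpolant with probability tending to one. For any sequence of budgets $T$, with $\tau=\kappa T/n-\tau_n$,*

$$\frac1n\sum_i\big(f_T(x_i)-y_i\big)^2=L(\tau)+o(1),\qquad \frac1m\sum_ja_j^2=\sqrt n\,\big(A(\tau)^2+o(1)\big),$$

$$\mathcal R(f_T)=\mathcal R_B+\mathcal E(\tau,\kappa)/\psi+o(1).$$

*The errors vanish in probability along every admissible sequence of parameters, including sequences with $\kappa\to0$.*

One update removes approximately the fraction $\kappa kA^2$ of the sampled residual. So (3) is the single-sample form of the stability ceiling. For large $\kappa$ the gradient-flow endpoint violates it, and SGD converges to a different interpolant.

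## 4 How does a higher rate erase the initialization?

❶ **Fitting inflates the readout.** The mean of $a_j^2$ grows from $1$ to order $\sqrt n$.

❷ **The readout amplifies the initial features.** At a new input they contribute a random term of variance about $v\,m^{-2}\sum_ja_j^2\approx cA^2$.

❸ **Gradient noise moves weight into the first layer.** Gradient flow conserves $N-kA^2$. SGD increases it at speed $\kappa k^2A^2L$.

❹ **The readout ends smaller.** Interpolation forces $A^2N=1$, so a larger imbalance means a smaller $A$.

**Corollary 4.1 (The initialization term).** *In Theorem 3.2 let $\tau\to\infty$, and put $\mathcal V(\kappa)=cA_\infty^2$. Then*

$$\psi\,(\mathcal R-\mathcal R_B)=(\vartheta-s)^2+\big(\psi+\vartheta^2-2\vartheta b^2/v\big)\,\mathcal V(\kappa)+o(1).\tag{5}$$

*The coefficient of $\mathcal V$ is at least $\psi-1$. Moreover,*

$$\mathcal V(0)=\frac{2}{1+\sqrt{1+4km^2/(v^2n)}},\qquad \mathcal V(\kappa)<\min\Big\{\mathcal V(0),\ \frac{2v}{k\eta m}\Big\}\quad\text{for }\kappa>0 .$$

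*Proof.* Put $AQ=A^2N=1$ and $\Theta=0$ in (4). The bound on the coefficient follows from $b^2=(\mathbb EZ\phi(Z))^2\le v$. The rest is Proposition 3.1(a,b). □

With $a=v\sqrt{n/k}$, the plateau term is $a/(m+a/2+O(a^2/m))$. This has the form that Anonymous (2027) fit to their plateau variance. The second descent needs no label noise.

## 5 Implications for hyperparameter transfer

Call a sequence of rates *tuned* if its median risk at budget $T$ is within $o(1)$ of the infimum over $0<\eta\le K/\sqrt n$. Measure width by

$$\nu=\frac{v}{\sqrt k\,\vartheta^2}\cdot\frac{d}{m\sqrt n},$$

so that **wider networks have smaller $\nu$**. Put $\rho_*=s/\vartheta$, and let $\Gamma$ be the minimum of $\sqrt kA_\infty^2$ over $\kappa\in[0,K]$ at $c=0$. Proposition 3.1 gives $0<\Gamma<\min\{1,2/(K\sqrt k)\}$. The two branches are compared by

$$\Delta(\nu)=\underbrace{\min_{0\le\rho\le1}\big[(\rho-\rho_*)^2+\nu\rho\big]}_{\text{low branch}}-\underbrace{\big[(1-\rho_*)^2+\nu\Gamma\big]}_{\text{high branch}} .\tag{6}$$

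**Theorem 5.1 (The tuned rate jumps).** *In the setting of Section 2.1, fix $\phi,\sigma,K$ and finitely many values $\nu>0$ with $\Delta(\nu)\ne0$. For every sufficiently large constant $\psi$, the following hold at the corresponding widths as $n\to\infty$ with $d/n\to\psi$ and $T/(n\log n)\to\infty$.*

*(a) Location. If $\Delta(\nu)<0$, every tuned rate is $O(\sqrt n\log n/T)$. If $\Delta(\nu)>0$, every tuned rate is of order $n^{-1/2}$.*

*(b) Cost. Suppose $\Delta(\nu)$ and $\Delta(\nu')$ have opposite signs. A rate tuned at $\nu'$ and used at $\nu$ has median risk at least $\vartheta^2|\Delta(\nu)|/(2\psi)$ above the optimum.*

*The sign of $\Delta$ is as follows.*

*(c) One jump. If $s\ge\vartheta$, which includes clean labels, there is $\nu_+>0$ with $\Delta>0$ on $(0,\nu_+)$ and $\Delta<0$ on $(\nu_+,\infty)$.*

*(d) Two jumps. Suppose $\vartheta/2<s<\vartheta$ and $\Gamma<2\rho_*-1$; the latter holds if $K\sqrt k\ge2/(2\rho_*-1)$. There are $0<\nu_-<\nu_+$ with $\Delta>0$ on $(\nu_-,\nu_+)$ and $\Delta<0$ outside $[\nu_-,\nu_+]$. Given $\nu'\in(\nu_-,\nu_+)$ and any $M$, take $\nu$ small and then $\psi$ large. A rate tuned at $\nu'$ then has at least $M$ times the optimal median excess risk at $\nu$.*

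**Why there is a window.** Early stopping chooses the fitted fraction $\rho$ and pays $\nu\rho$ for the initialization. A high rate pays only $\nu\Gamma$, but must fit everything. Narrow networks cannot afford even $\nu\Gamma$. Very wide networks gain little from reducing this term, so avoiding the label noise matters more. The low-branch value is concave in $\nu$ and the high-branch value is linear. Hence the high branch wins on a single interval.

The widths in (d) differ by constant factors, while the tuned rate changes by a diverging factor and then changes back. No power law in width can track it.

For $\max\{0,2(\rho_*-1)\}<\nu<2\rho_*$, the minimizer in (6) is interior. For large $\psi$ the curve then has an early-stopping dip, a higher plateau, and a second descent.

## 6 Discussion and Limitations

A proxy can rank the branches wrongly even though it is in μP and heavily overparameterized. It rewards a high rate for removing an error that the wide network barely has.

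**Limitations.** The proof uses orthonormal training inputs, two layers, and a smooth odd activation, which excludes ReLU. It concerns single-sample SGD, whereas the width experiments of Anonymous (2027) use full batches and deeper networks. The jumps are proved for large constant $d/n$, where the risk gaps are constant but small.

We do not analyze rates $\eta\gg n^{-1/2}$, and the best high rate may lie at the end of the sweep. The jump at narrow widths depends on this endpoint, since $\nu_+\to\infty$ as $K\to\infty$. The low-branch optimum in (6) is the untrained network once $\nu\ge2\rho_*$. The jump at large widths persists: $\nu_-\to2(\rho_*-\sqrt{2\rho_*-1})>0$ as $K\to\infty$.

## References

Anonymous. Double descent in learning rate in the feature learning regime. Under review, ICLR 2027.

G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. NeurIPS, 2022.

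B. Bordelon, C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. arXiv:2304.03408, 2023.

E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.

N. Ghosh, D. Wu, A. Bietti. Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768, 2025.

S. Hayou. A proof of learning rate transfer under μP. AISTATS, 2026.

D. S. Kalra, M. Barkeshli. Learning rates do not transfer across double descent. High-dimensional Learning Dynamics, 2026.

A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. NeurIPS 38, 2026.

A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

S. Pesme, L. Pillaud-Vivien, N. Flammarion. Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. NeurIPS, 2021.

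D. Saad, S. Solla. On-line learning in soft committee machines. Physical Review E, 1995.

M. Sakai, M. Imaizumi. Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029, 2026.

R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. NeurIPS, 2018.

L. Wu, W. J. Su. The implicit regularization of dynamical stability in stochastic gradient descent. arXiv:2305.17490, 2023.

X. Wu et al. Implicit regularization and convergence for weight normalization. NeurIPS, 2020.

G. Yang, E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

G. Yang et al. Tuning large neural networks via zero-shot hyperparameter transfer. NeurIPS, 2021.

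L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

## A Appendix overview

Section B.1 fixes notation, and B.2 proves Proposition 3.1. The proof of Theorem 3.2 builds a reference process (B.3), shows that SGD follows it (B.4), controls all later times (B.5), and computes the risk (B.6). Section B.7 proves Theorem 5.1.

## B Theory and Proofs

### B.1 Setting and notation

By rotation invariance take $x_i=e_i$. Put $\lambda=\sqrt m/n^{1/4}\asymp1$ and $h=\kappa/n$, so that $c=v/\lambda^2$. Define vectors in $\mathbb R^m$ by

$$u=\frac{a}{\sqrt m\,n^{1/4}},\qquad z_i=(w_j\cdot x_i)_j,\qquad p_i=\phi(z_i)/\lambda .$$

Then $f(x_i)=u\cdot p_i$. With $\circ$ the entrywise product, a visit to sample $i$ gives

$$u\leftarrow u-hr_ip_i,\qquad z_i\leftarrow z_i-\kappa\lambda r_i\,u\circ\phi'(z_i),\qquad p_i\leftarrow p_i-\kappa r_i\,\chi_i\circ u ,\tag{7}$$

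and leaves the other rows unchanged. Here $\chi_{ij}=\phi'(z_{ij})\phi'(\tilde z_{ij})$, with $\tilde z_{ij}$ between the old and new values. We define $\chi_i$ in this way for every $i$, whether or not it is drawn.

A superscript $0$ denotes initial values, except that $\chi^0_{ij}:=\phi'(z^0_{ij})^2$. The entries $\chi_{ij}$ are bounded, and

$$|\chi_{ij}-\chi^0_{ij}|\lesssim|z_{ij}-z^0_{ij}|+|r_i||u_j| .\tag{8}$$

Brackets $\langle\cdot\rangle$ average over $i\le n$. Let $P$ have rows $p_i$, and put $q=\langle yp\rangle$ and $\Sigma=\langle pp^\top\rangle$. By (7), the conditional mean increments of $u$ and $q$ are

$$h(q-\Sigma u)\qquad\text{and}\qquad-h\langle yr\chi\rangle\circ u .\tag{9}$$

For an $n\times m$ matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms divided by $\sqrt n$. Vectors carry the Euclidean norm $|\cdot|$, and $m\times m$ matrices the usual operator norm.

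Constants depend only on $\phi$, $K$ and the ranges of $c$ and $\psi$. We write $X\prec Y$ if, for each fixed $\varepsilon>0$, $X\le n^\varepsilon Y$ with probability tending to one, simultaneously over the indicated samples and times. Each bound below is determined by the past. When taking conditional expectations, we stop at the first violation of a bound already proved, with $\varepsilon$ small.

Finally, set $\alpha_t=\min\{1,n^{-1/4}(1+h\Lambda)^t\}$. Let $t_1$ be the first time with $\alpha_t\ge n^{-1/8}$, and $t_2$ the first time with $ht\ge\log n/(4\Lambda)+\sqrt{\log n}$. Then

$$\sum_{t\le t_2}h\sqrt{\alpha_t}\lesssim\sqrt{\log n}.\tag{10}$$

**Lemma B.1.** *The following hold with probability tending to one.*

*(a) The quantities $\|P^0\|$, $\|z^0\|$, $\|\chi^0-k\|$ and $\langle y^4\rangle$ are $O(1)$, where $k$ is subtracted entrywise. Also $\max_i(|p_i^0|+|z_i^0|)\lesssim n^{1/4}$ and $\max_i|y_i|\le\log n$.*

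*(b) Each of the following has norm $\prec n^{-1/4}$:*

$$\Sigma^0-cI,\quad\langle p^0z^{0\top}\rangle-\tfrac b\lambda I,\quad\langle z^0z^{0\top}\rangle-I,\quad q^0,\quad\langle yz^0\rangle,\quad\langle y^2\rangle-1,\quad\max_j|\langle y^2\chi^0_{\cdot j}\rangle-k| .$$

*(c) For fixed $C$ and all $i$,*

$$\kappa\,\#\{t\le C\log n/h:i_t=i\}\le\log^2n,\qquad\prod_{t\le t_2,\ i_t=i}(1+C\kappa\alpha_t)\prec1 .$$

*Proof.* The $y_i$ and $z^0_{ij}$ are independent standard Gaussians. The entries of $P^0$, $z^0$ and $\chi^0-k$ are centered and subgaussian. For $n$ i.i.d. uniformly subgaussian vectors in dimension $O(m)\le n$, the sample covariance has operator-norm error $O(\sqrt{m/n})$ with probability $1-e^{-\Omega(m)}$ (Vershynin, 2018, §§4.6–4.7). This and Bernstein's inequality give (a) and (b).

In (c), the exponential of the first quantity has mean $n^{O(1)}$. By (10), the $\ell$-th moment of the product is at most $\exp(C_\ell\sqrt{\log n})$ for each fixed $\ell$. Apply Markov's inequality and a union bound. □

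### B.2 The limit system (Proposition 3.1)

At $(0,0,c)$ the eigenvalues of (2) are $\Lambda$, $-(\Lambda+c)$ and $0$. The unstable manifold theorem gives the normalized solution and its continuous dependence on parameters. The equation for $N$ has a quadratic right side, which makes the nonlinear terms of the other two equations cubic. Thus, locally uniformly as $\tau\to-\infty$,

$$\Lambda A+Q=e^{\Lambda\tau}+O(e^{3\Lambda\tau}),\qquad(\Lambda+c)A-Q=O(e^{3\Lambda\tau}),\qquad N=c+O(e^{2\Lambda\tau}).\tag{11}$$

Replacing $(A,Q,N,\tau,c,\kappa)$ by $(k^{1/4}A,k^{-1/4}Q,N/\sqrt k,\sqrt k\tau,c/\sqrt k,\sqrt k\kappa)$ reduces the problem to $k=1$. The region $A,Q>0$ is invariant. Put

$$D=N-A^2,\qquad J=N-Q^2,\qquad I=Q-A^3/3 .$$

Then $L=A^2J+(1-AQ)^2$, and differentiation gives

$$D'=\kappa A^2L,\qquad I'=AL,\qquad J'=A^2(\kappa A^2-2)J+\kappa A^2(1-AQ)^2,\tag{12}$$

$$L'=-2A'^2-A^2(2-\kappa A^2)L .\tag{13}$$

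So $J\ge0$, with $J>0$ if $\kappa>0$. It follows that $L\ge0$, that $D$ is nondecreasing, and that $I$ is positive and nondecreasing.

*Boundedness.* We have $A'\le Q(1-AQ)$ and $AQ>A^4/3$, so $A^4<3$ at all times. Hence $D\le c+2\kappa I\le c+2\kappa Q$, and

$$Q^2\le N\le2+c+2\kappa Q .$$

Thus $Q,N,D,I$ are bounded and the solution is global.

*Convergence.* Since $Q\ge I$ and $N$ is bounded, the equation for $A$ gives $\liminf A>0$. Boundedness of $I$ then makes $L$ integrable at $+\infty$. As $L$ is Lipschitz, $L\to0$. Therefore $AQ\to1$ and $A^2(A^2+D)=A^2N\to1$.

Since $D$ converges, so does $A$. Its limit satisfies $A_\infty^2(A_\infty^2+D_\infty)=1$. We have $D_\infty\ge c$, with equality exactly when $\kappa=0$. This proves (b).

*The ceiling.* The function $G(x)=x^{-1/2}-x^{3/2}/3$ is decreasing and convex on $(0,\sqrt3]$. Also $I\le I_\infty=G(A_\infty^2)$. Consequently

$$Q'=A^2\big(G(A^2)-I\big)\ge|G'(A_\infty^2)|\,A^2(A_\infty^2-A^2).$$

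If $\kappa A_\infty^2\ge2$, then (12) gives

$$(\log J)'\ge\kappa A^2(A^2-A_\infty^2)\ge-\kappa Q'/|G'(A_\infty^2)| .$$

Since $Q$ is bounded, $J$ stays away from zero at large times. This contradicts $L\to0$ and proves (a).

*Uniformity.* The identity $A'^2=NL-J$ shows that all three velocities are $O(\sqrt L)$. Near the limit, (3) and (13) give $L'\le-c_0L$ with $c_0>0$. A solution that enters a sufficiently small neighborhood of the limit therefore moves only $O(\sqrt L)$ further and converges exponentially. This also holds for nearby parameters. Continuous dependence and compactness give (c). □

### B.3 The reference process

We construct an adapted reference $(\bar u,\bar q,\bar z)$ in two stages.

**Before $t_1$.** Put $\bar z=z^0$, start from $(u^0,q^0)$, and set

$$\bar u_{t+1}=\bar u_t+h\big(\bar q_t-c\bar u_t+y_{i_t}p^0_{i_t}-q^0\big),\qquad\bar q_{t+1}=\bar q_t+hk\bar u_t .$$

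Let $g=(1+h\Lambda)^{-t_1}(\Lambda\bar u_{t_1}+\bar q_{t_1})$ and $\xi=g/|g|$.

**Lemma B.2 (The growing direction).** *For $t\le t_1$ we have $|\bar u_t|+|\bar q_t|\prec\alpha_t$ and $|(\Lambda+c)\bar u_t-\bar q_t|\prec n^{-1/4}$. With probability tending to one,*

$$\sqrt n\,|g|^2=\Lambda^2+v+v\kappa\Lambda/2+o(1),\qquad|\xi|_\infty\le n^{-1/4}\log n .$$

*Uniformly in $i$, the numbers $H_i=\xi\cdot p_i^0$ satisfy $|H_i|\prec1$, and*

$$\sum_j\xi_j^2\chi^0_{ij}=k+o(1),\qquad\sum_j\xi_j^2\phi'(z^0_{ij})=b+o(1).\tag{14}$$

*Proof.* The combinations $\Lambda\bar u+\bar q$ and $(\Lambda+c)\bar u-\bar q$ have multipliers $1+h\Lambda$ and $1-h(\Lambda+c)$. Their initial values are $\prec n^{-1/4}$. Their driving martingales have total variance $\lesssim t_1h^2\sqrt n\lesssim n^{-1/2}\log n$. Doob's inequality and summation by parts give the first two bounds.

Put $\pi_t=h\Lambda(1+h\Lambda)^{-t-1}$. Solving the recursion gives

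$$g=\Lambda u^0+\sum_i\omega_iy_ip_i^0,\qquad\omega_i=\frac{(1+h\Lambda)^{-t_1}}n+\sum_{t<t_1,\ i_t=i}\pi_t .$$

Lemma B.1(c) gives $\max_i\omega_i\lesssim\log^2n/n$. Moreover $\sum_{t<t_1}\pi_t=1+o(1)$ and $n\sum_{t<t_1}\pi_t^2=\kappa\Lambda/2+o(1)$. The indicators $\mathbf 1\{i_t=i_{t'}\}$, $t<t'$, are pairwise independent. Chebyshev's inequality, first over the indices and then over $y$, yields

$$n\sum_i\omega_i^2y_i^2=1+\kappa\Lambda/2+o(1).$$

Given the indices and labels, the coordinates of $g$ are i.i.d. and subgaussian on the scale of their standard deviation. This gives the claims on $|g|$ and $|\xi|_\infty$.

Deleting the $i$-th summand of $g$ changes $\xi$ by $\prec n^{-1/2}$ and makes it independent of $z_i^0$. Subgaussian tail bounds and a union bound over $i$ give the remaining claims. □

**From $t_1$ to $t_2$.** Define $\tau_*$ by $e^{\Lambda(ht_1-\tau_*)}=(1+h\Lambda)^{t_1}|g|$. Lemma B.2 gives $\tau_*=\tau_n+o(1)$. At step $t$, evaluate the solution of (2) at $ht-\tau_*$. Then $A,Q\lesssim\alpha_t$ and $|N-c|+1-\Theta\lesssim\alpha_t^2$.

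Start with $V_i=H_i+Qy_i$ at $t_1$. Put $\bar r_i=AV_i-y_i$, and at each visit to $i$ update $V_i\leftarrow V_i-\kappa kA\bar r_i$. The reference is now

$$\bar u=A\xi,\qquad\bar q=Q\xi,\qquad\bar z_i=z_i^0+\frac\lambda k(V_i-H_i)\,\xi\circ\phi'(z_i^0).$$

**Lemma B.3.** *On $[t_1,t_2]$ we have $\max_i|V_i|\prec1$. Up to errors $\prec n^{-1/4}$,*

$$\langle yV\rangle=Q,\qquad\langle V^2\rangle=N,\qquad\langle Vp^0\rangle=c\Theta\xi,\qquad\langle Vz^0\rangle=\tfrac b\lambda\Theta\xi .\tag{15}$$

*Also $\|\bar z-z^0\|_F\lesssim\sqrt{\alpha_t}$. The matrix $\bar P=P^0+(V-H)\xi^\top$ satisfies $\bar P\xi=V$ and*

$$\|\phi(\bar z)/\lambda-\bar P\|+|\bar P^\top\bar P\xi/n-N\xi|\prec n^{-1/4}.\tag{16}$$

*Proof.* A visit multiplies $|V_i|$ by at most $1+C\kappa\alpha_t$ and adds at most $C\kappa\log n$. Lemma B.1(c) gives the first bound.

For $o\in\{y,p^0,z^0\}$, the mean increment of $\langle Vo\rangle$ is $-hkA(A\langle Vo\rangle-\langle yo\rangle)$. The mean increment of $\langle V^2\rangle$ is

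$$h\big[-2kA(A\langle V^2\rangle-\langle yV\rangle)+\kappa k^2A^2(A^2\langle V^2\rangle-2A\langle yV\rangle+\langle y^2\rangle)\big].$$

These are linear equations with coefficients $O(\alpha_t)$. The right sides of (15) satisfy them, and their initial conditions, up to errors $\prec n^{-1/4}$, by (2), (11) and Lemma B.1(b). The martingale increments are $\prec hn^{1/4}$, so their partial sums are $\prec n^{-1/4}$. Grönwall's inequality and (10) prove (15).

By (15), $\langle(V-H)^2\rangle=N-2c\Theta+c$ up to the same error. This bounds $\|\bar z-z^0\|_F$. Taylor expansion gives

$$\phi(\bar z)/\lambda-\bar P=k^{-1}\operatorname{diag}(V-H)\,(\chi^0-k)\operatorname{diag}(\xi)+\text{remainder},$$

where each row of the remainder has norm $\prec|\xi|_\infty$. Finally, $\bar P^\top V/n=\langle Vp^0\rangle+\langle V(V-H)\rangle\xi$. Together with (15), these prove (16). □

### B.4 SGD follows the reference

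Write $\delta u=u-\bar u$, and similarly $\delta q$ and $\delta z$. Set

$$\Psi_t=\frac{|\delta u|^2+|\delta q|^2/k}{\alpha_t^2}+\frac{\|\delta z\|_F^2}{\alpha_t}.$$

The first denominator cancels the exponential growth during the escape from initialization.

**Lemma B.4.** *With probability tending to one, $\Psi_t\le n^{-1/40}$ for all $t\le t_2$, and*

$$\max_i\big(|z_i-z_i^0|+|r_i|\big)\prec n^{1/4-1/80}.\tag{17}$$

*Proof.* Stop when $\Psi$ first exceeds $n^{-1/40}$. Write $\alpha=\alpha_t$ and $\epsilon=n^{-1/20}$. Before stopping, $|u|\prec\alpha$ in the first stage and $|u|\lesssim\alpha$ in the second. In both stages $|u|^2\lesssim\alpha$ and $\|z-z^0\|_F\lesssim\sqrt\alpha$. In particular $\|P\|$ and $\langle r^2\rangle$ are $O(1)$.

*Individual samples.* Lemma B.2 and the bound on $\delta u$ give $|u\cdot p_i^0|\lesssim n^{1/4-1/80}$. Hence

$$|r_i|\lesssim n^{1/4-1/80}+|u|\,|z_i-z_i^0| .$$

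A visit moves $z_i$ by $O(\kappa|u||r_i|)$. Lemma B.1(c) now gives (17), and so $\max_i|p_i|\lesssim n^{1/4}$.

*Linearization.* Lemma B.1, (8) and $r=Pu-y$ give

$$\|\Sigma-cI\|+\max_j|\langle yr\chi_{\cdot j}\rangle+k|\lesssim\sqrt\alpha .\tag{18}$$

We claim that the mean increment of $(\delta u,\delta q)$ is

$$h(\delta q-c\,\delta u,\ k\,\delta u)+O\big(h\alpha(\sqrt{\alpha\Psi}+\epsilon)\big).\tag{19}$$

In the first stage this follows from (9) and (18), because $|u|\prec\alpha$ and $\sqrt\alpha\lesssim n^{-1/16}$.

In the second stage, (16) gives $\|P-\bar P\|\lesssim\|\delta z\|_F+\epsilon$. Therefore

$$|\Sigma\xi-N\xi|\lesssim\|\delta z\|_F+\epsilon,\qquad\langle(r-\bar r)^2\rangle^{1/2}\lesssim\alpha(\sqrt\Psi+\epsilon).\tag{20}$$

Split $u=A\xi+\delta u$ in (9). Equation (18) handles the terms with $\delta u$, and (20) handles $\Sigma\xi$. It remains to evaluate $\langle yr\chi\rangle\circ\xi$, which we do by three replacements:

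1. Replacing $r$ by $\bar r$ costs $O(\alpha(\sqrt\Psi+\epsilon))$, by (20).
2. Replacing $\chi$ by $\chi^0$ costs at most $|\xi|_\infty\langle y^2\bar r^2\rangle^{1/2}\|\chi-\chi^0\|_F\prec n^{-1/4}$, by (8).
3. Replacing $\chi^0$ by $k$ costs at most $|\xi|_\infty\langle y^2\bar r^2\rangle^{1/2}\|\chi^0-k\|\prec n^{-1/4}$.

By (15), what remains is $k(AQ-1)\xi+O(\epsilon)$. This matches the increment of $\bar q$, whose time-discretization error, like that of $\bar u$, is $O(h^2\alpha)$. So (19) holds.

*Fluctuations.* The increment of $\delta q$ has variance $\prec h^2\alpha^2$. In the second stage, the increment of $\delta u$ has variance $O(h^2\sqrt n)$, and $\alpha^2\ge n^{-1/4}$. In the first stage its random part is $-h(r_ip_i+y_ip_i^0)$, with second moment $\prec h^2(\alpha^2\sqrt n+\alpha)$. Since $h\le K/n$, all these variances are $O(h\alpha^2\epsilon)$.

*The hidden layer.* A visit changes $\delta z_i$ by $\kappa e_i$. In the first stage $\|e\|_F\prec\alpha$. In the second,

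$$e_i=-\lambda\big[(r_i-\bar r_i)u\circ\phi'(z_i)+\bar r_i\,\delta u\circ\phi'(z_i)+\bar r_iA\xi\circ(\phi'(z_i)-\phi'(z_i^0))\big],$$

so $\|e\|_F\lesssim\alpha(\sqrt\Psi+\epsilon)$. The mean increment of $\|\delta z\|_F^2$ is at most $h(2\|\delta z\|_F\|e\|_F+K\|e\|_F^2)$. In both stages this is $O(h\alpha(\sqrt\alpha\,\Psi+\epsilon))$.

*Conclusion.* In the coordinates $(\delta u,\delta q/\sqrt k)$, the linear one-step map in (19) is symmetric, with norm $1+h\Lambda$. This equals $\alpha_{t+1}/\alpha_t$ unless $\alpha_t\ge1/2$. Combining the estimates,

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le(1+Ch\sqrt{\alpha_t})\Psi_t+Ch\epsilon .$$

We have $\Psi_0=0$. By Lemma B.2 and (11), changing the reference at $t_1$ increases $\sqrt\Psi$ by $O(n^{-1/16})$. By (10), the stopped process has expectation at most $\epsilon\,e^{C\sqrt{\log n}}\log n=o(n^{-1/40})$. Markov's inequality finishes the proof. □

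### B.5 Convergence after $t_2$

By Proposition 3.1 and Lemma B.4, there is $\varepsilon_n=e^{-c_0\sqrt{\log n}}$ such that

$$|u-A_\infty\xi|+\langle r^2\rangle^{1/2}\lesssim\varepsilon_n\qquad\text{at time }t_2 .$$

Write $\hat u,\hat z$ for the state at $t_2$. Stop when one of the following first fails:

$$|u-\hat u|+\|z-\hat z\|_F\le\sqrt{\varepsilon_n},\qquad\max_i\big(|z_i-z_i^0|+|r_i|\big)\le n^{1/4}/\log^2n .\tag{21}$$

*Every sample is stable.* Before stopping, (8) gives

$$\sum_j\xi_j^2|\chi_{ij}-\chi^0_{ij}|\lesssim|\xi|_\infty\big(|z_i-z_i^0|+|r_i|\big)=o(1).$$

By (14), for every $i$ and every $u'=A_\infty\xi+o(1)$,

$$\gamma_i(u'):=\kappa\sum_ju'_ju_j\chi_{ij}=\kappa\big(kA_\infty^2+o(1)\big).$$

By (3) and compactness, this lies in $[c_1\kappa,2-c_1]$ for a constant $c_1>0$.

*The loss contracts.* Apply the two parts of an update in turn. Changing $u$ changes $\langle r^2\rangle$ in mean by $-2h|\langle rp\rangle|^2+O(h^2\sqrt n\langle r^2\rangle)$. It multiplies the sampled residual by $1-h|p_i|^2=1-o(1)$. Changing $p_i$ then subtracts $\gamma_i(u_{\rm new})r_i$ from that residual alone. Hence

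$$\mathbb E[\langle r^2\rangle_{t+1}\mid\text{past}]\le(1-c_2h)\langle r^2\rangle_t .\tag{22}$$

The increments of $u$, and of $z$ in $\|\cdot\|_F$, have conditional mean $O(h\langle r^2\rangle^{1/2})$ and second moment $O(h\langle r^2\rangle)$. By (22) and Doob's inequality, their maximal displacement up to stopping has expectation $O(\varepsilon_n)$. So the first condition in (21) causes a stop with probability $o(1)$.

*No sample escapes.* Put $\hat r_i=\hat u\cdot p_i-y_i$. Up to and including the stopping time, $|r_i-\hat r_i|\le B:=Cn^{1/4}\sqrt{\varepsilon_n}$. The quantity $\hat r_i$ changes only at visits to $i$. At such a visit, with $\gamma=\gamma_i(\hat u)$,

$$|\hat r_i^{\rm new}|=|\hat r_i-\gamma r_i|\le|1-\gamma||\hat r_i|+\gamma B .$$

Since $\gamma\lesssim1-|1-\gamma|$, this and (17) give $|r_i|\lesssim B$ throughout.

During the first $C\log n/h$ steps after $t_2$, each $z_i$ therefore moves by $O(B\log^2n)$, by Lemma B.1(c). For $C$ large, (22) shows that the sum of $\kappa|r_{i_t}|$ over all later steps has expectation $o(1)$. Since $B\log^2n=o(n^{1/4}/\log^2n)$, the second condition in (21) also causes a stop with probability $o(1)$.

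On the event of no stop, (22) gives $\sum_t|r_{i_t}|<\infty$ and $\langle r^2\rangle\to0$ almost surely. The parameters thus converge to an interpolant, and remain within $o(1)$ of $(\hat u,\hat z)$ in the norms of (21).

### B.6 The risk (Theorem 3.2)

The statements on the training error and the readout follow from (15), (20) and Sections B.4–B.5. For the risk, first let $T\ge t_1$, freezing the reference at $t_2$ if $T>t_2$. Then $u=A\xi+o(1)$ and $\|z-\bar z\|_F=o(1)$.

Let $W$ be the matrix with rows $w_j$. Since $|\xi|_\infty=o(1)$, we have $\max_j|w_j-w_j^0|=o(\sqrt d)$. Also $\|W\|_{\rm op}\lesssim\sqrt d$. Thus $|w_j|^2/d\to1$ uniformly, and the matrix $\varrho$ of cosines between the $w_j$ has bounded norm and off-diagonal entries $o(1)$.

*The nonlinear part.* For a Gaussian test input write

$$\phi(w_j\cdot x)=b_j\,w_j\cdot x+\phi_j^\perp(x),\qquad b_j=\mathbb E\phi'(w_j\cdot x)=b+o(1).$$

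Since $\phi$ is odd, $\phi_j^\perp$ has only Hermite degrees at least three. Hence $|\mathbb E\phi_j^\perp\phi_l^\perp|\lesssim|\varrho_{jl}|^3$, and the off-diagonal row sums are $o(1)$. The diagonal entries tend to $v-b^2$. With $c'=b^2/\lambda^2=cb^2/v$, we obtain

$$\mathcal R=(c-c')A^2+\frac1d\Big|\frac b\lambda W^\top u-\beta\Big|^2+o(1).$$

*Untrained coordinates.* The columns $i>n$ of $W$, and the corresponding $\beta_i$, are independent of $u$. They contribute $(1-1/\psi)(c'A^2+s)+o(1)$.

*Trained coordinates.* For $i\le n$, the variables $\beta_i-sy_i$ are $\mathcal N(0,s\sigma^2)$ and independent of the labels and the run. By (14), up to $o(1)$ in mean square over $i$,

$$\frac b\lambda\,u\cdot z_i=AF_i,\qquad F_i=H_i'+\vartheta(V_i-H_i),\qquad H_i'=\frac b\lambda\,\xi\cdot z_i^0 .$$

Lemma B.1(b) and (15) give, up to $o(1)$,

$$\langle H^2\rangle=c,\quad\langle H'^2\rangle=\langle HH'\rangle=c',\quad\langle VH\rangle=c\Theta,\quad\langle VH'\rangle=c'\Theta,\quad\langle yH\rangle=\langle yH'\rangle=0 .$$

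So $\langle yF\rangle=\vartheta Q$ and $\langle F^2\rangle=c'-2\vartheta c'(1-\Theta)+\vartheta^2(N+c-2c\Theta)$, up to $o(1)$. These coordinates contribute

$$\psi^{-1}\big(A^2\langle F^2\rangle-2s\vartheta AQ+s^2+s\sigma^2\big)+o(1).$$

Adding the three contributions gives (4).

If $T<t_1$, then $|u|+\|z-z^0\|_F=o(1)$. The same decomposition gives $\mathcal R=s+o(1)$, which is the value at $\tau=-\infty$. Finally, uniform continuity lets us replace $\tau_*$ by $\tau_n$. □

### B.7 The jumps (Theorem 5.1)

*Reduction to two branches.* Fix $\psi$ and $\nu$, and hence $c=\sqrt k\vartheta^2\nu/\psi$. Theorem 3.2 holds along every sequence of rates, so it approximates the median risk uniformly over the sweep.

Since $T/(n\log n)\to\infty$, every limit point of $(\tau,\kappa)$ has $\kappa=0$ or $\tau=\infty$. Every point of these two segments is a limit of some sequence of rates. The optimal scaled excess risk therefore tends to $\min\{\mathcal E_L,\mathcal E_H\}$, where

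$$\mathcal E_L=\min_{\tau\in[-\infty,\infty]}\mathcal E(\tau,0),\qquad\mathcal E_H=\min_{0\le\kappa\le K}\mathcal E(\infty,\kappa).$$

If $\mathcal E_L<\mathcal E_H$, tuned rates have $\tau$ bounded above, so $\kappa T/n=O(\log n)$. If $\mathcal E_H<\mathcal E_L$, they have $\kappa$ bounded away from zero.

A sequence with $\kappa\to0$ lies on the low branch at every one of our widths. A sequence with $\kappa$ bounded below lies on the high branch at every one. Transfer from a width that prefers the other branch thus costs at least $|\mathcal E_L-\mathcal E_H|/\psi-o(1)$.

*Large $\psi$.* Let $\psi\to\infty$ with $\nu$ fixed, so that $c\to0$. At $c=\kappa=0$, equation (12) gives $D=J=0$. In the original variables,

$$\rho:=AQ=\sqrt kA^2,\qquad A^2N=\rho^2,\qquad\rho'=2\sqrt k\,\rho(1-\rho).$$

Thus $\rho$ runs through $[0,1]$. By (4), (5) and Proposition 3.1(c), $\mathcal E_L/\vartheta^2$ and $\mathcal E_H/\vartheta^2$ converge to the two terms of (6). This proves (a) and (b).

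*The sign of $\Delta$.* The function $\Delta$ is concave. It tends to $-\infty$, as the choice $\rho=0$ shows.

If $\rho_*\ge1$, then $(\rho-\rho_*)^2-(1-\rho_*)^2\ge(1-\rho)^2$ on $[0,1]$. Hence $\Delta(0)=0$ and $\Delta(\nu)\ge\nu(1-\Gamma)-\nu^2/4$, which is positive for small $\nu>0$. This proves (c).

If $\rho_*<1$, then for $0\le\nu\le2\rho_*$,

$$\Delta(\nu)=\nu(\rho_*-\Gamma)-\nu^2/4-(1-\rho_*)^2 .$$

This is negative at zero. At $\nu=2(\rho_*-\Gamma)$ it equals $(\rho_*-\Gamma)^2-(1-\rho_*)^2$, which is positive when $\Gamma<2\rho_*-1$. Concavity gives exactly two roots. The smaller is

$$\nu_-=2\Big(\rho_*-\Gamma-\sqrt{(\rho_*-\Gamma)^2-(1-\rho_*)^2}\Big).$$

Finally, (5) gives $\mathcal E_H\ge\vartheta^2(1-\rho_*)^2$. The choice $\rho=\rho_*$ gives $\mathcal E_L\le2\vartheta^2\nu$ for large $\psi$. A rate transferred from inside the window therefore has at least $(1-\rho_*)^2/(3\nu)$ times the optimal median excess risk for large $n$. Taking $\nu$ small proves (d). □
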